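# The Exact Universal Rate for Learning the Best Linear Predictor of a Stationary Process

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can a forecaster learn to predict a stationary Gaussian process as well as an oracle who knows its law and sees the same data? Consistency is known for the whole class, but rates have required assumptions on mixing, stability or the decay of coefficients. We determine the optimal rate without such assumptions, measuring sample size on a logarithmic scale. Averaged in this way over sample sizes up to $N$, the minimax excess risk is $(1+o(1))\ln\ln N/\ln N$. The sample sizes at which it exceeds $\epsilon$ have minimax total logarithmic length $(1+o(1))\epsilon^{-1}\ln(1/\epsilon)$. A decreasing learning curve $r_n$ can be forced on every forecaster if and only if $\sum r_n/(n\ln\ln n)$ converges. The same results hold against the best linear predictor for all stationary processes with exponential tails. The upper bounds rest on guarantees for autoregression which do not involve the size of the coefficients.

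## 1 Introduction

Linear prediction from a known covariance function is a solved problem, and for Gaussian data no other forecast is better. In practice the covariances must be learned from the series being predicted. The natural benchmark is then an oracle who knows the covariances and has seen the same observations. For a linear-Gaussian state-space model, this oracle is the Kalman filter.

A single forecaster can match the oracle's long-run average loss on every stationary ergodic Gaussian process [2, 11]. Those results leave open how quickly it can do so. Known rates depend on properties of the process, such as the decay of its autoregressive coefficients or the stability of a hidden state [9, 10, 14, 26]. Without such properties, the accepted view is that there are no universal rates [22, 28].

At any one sample size this view is correct. After $n$ steps the oracle uses $n$ coefficients, and $n$ observations cannot reveal them all. But a process can hide useful structure at a given range of lags only by spending some of its variance there, and it has only so much to spend. It therefore cannot be hard at all sample sizes. This sets the problem apart from classification, where any learning curve tending to zero can be forced at every large sample size [5, Theorem 7.2].

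We work out exactly how hard a process can be. With $R_n$ the average excess risk over $n$ steps, and variance at most one, the answer takes three forms.

- The best possible bound on $\sum_{n:R_n>\epsilon}1/n$ is $(1+o(1))\,\epsilon^{-1}\ln(1/\epsilon)$.
- The best possible bound on $\sum_{n\le N}R_n/n$ is $(1+o(1))\ln\ln N$.
- A decreasing sequence $r_n$ can be forced as an eventual lower bound on $R_n$ exactly when $\sum r_n/(n\ln\ln n)<\infty$. Thus $1/\ln n$ cannot be forced, while $1/(\ln n\,(\ln\ln n)^{a})$ can, for every $a>0$.

A polynomial-time forecaster attains the second and third.

The main obstacle is that we must compete with autoregressions whose order is nearly the sample size, and whose coefficients may be enormous. Standard regret bounds charge for the norm of the coefficients, and that charge is too large here. We remove it by raising the order of a least-squares fit only when the current order has visibly failed.

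§2 sets up the problem. §3 constructs the forecasters and bounds their regret and risk. §4 proves matching lower bounds and collects the conclusions in Corollary 2. §5 gives an example on which norm-based bounds break down, and §6 discusses earlier work.

## 2 Setting and Notation

At each time $t=1,2,\ldots$ a forecaster announces $g_t$, a function of $y_1,\ldots,y_{t-1}$. It then observes the real number $y_t$ and loses $(y_t-g_t)^2$.

Let $\mathcal S$ be the class of processes for which $EY_sY_t$ depends only on $s-t$, $EY_t^2\le1$, and $P(|Y_t|>x)\le3e^{-x}$ for all $t$ and all $x\geq0$. Neither mixing nor ergodicity is assumed. This class contains every stationary process with values in $[-1,1]$. It also contains the class $\mathcal G$ of centered stationary ergodic Gaussian processes of variance one.

For $t>k$, write $x_t^k=(y_{t-1},\ldots,y_{t-k})$. For a process in $\mathcal S$, put

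$$Q(\theta)=E(Y_t-\theta\cdot x_t^k)^2,\qquad \sigma_k^2=\min_{\theta\in\mathbb R^k}Q(\theta),$$

so that $1\ge\sigma_0^2\ge\sigma_1^2\ge\cdots$. The oracle's expected loss at time $t$ is $\sigma_{t-1}^2$, and the **excess risk** is

$$R_n=\frac1n\sum_{t=1}^n\left(E(Y_t-g_t)^2-\sigma_{t-1}^2\right).$$

Its positive part is $R_n^+$. For centered Gaussian processes,

$$nR_n=\sum_{t=1}^nE(g_t-m_t)^2,\qquad m_t=E[Y_t\mid Y_1,\ldots,Y_{t-1}],$$

and so $nR_n$ is non-decreasing.

We abbreviate $\lambda_n=\ln\ln(n+16)$, which exceeds 1, and write $[x]_b$ for $x$ clipped to $[-b,b]$. An integral without limits is an average over the unit circle. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1 The basic tools

**Exponential weights** [3, 12]. Suppose the outcome and all expert forecasts at time $t$ lie in $[-b_t,b_t]$, where $b_t$ is non-decreasing and known before round $t$. Let $S_t(i)$ be the cumulative loss of expert $i$, let $\mu$ be a prior, and set $\eta_t=1/(8b_t^2)$. Forecast the average of the experts under weights proportional to $e^{-\eta_tS_{t-1}(i)}\mu(di)$. Then for any set $A$ of experts with $\mu(A)>0$,

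$$\sum_{t=1}^n(y_t-g_t)^2\le\frac1{\mu(A)}\int_AS_n\,d\mu+8b_n^2\ln\frac1{\mu(A)}.\tag{1}$$

To see this, let $\Phi_t(\eta)=-\eta^{-1}\ln E_\mu e^{-\eta S_t}$, which is non-increasing in $\eta$. By exp-concavity, the loss in round $t$ is at most $\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$. These terms sum to at most $\Phi_n(\eta_n)$, and Jensen's inequality on $A$ gives Eq. 1.

**Partial autocorrelations** [23, Ch. 1]. Non-singular stationary covariance sequences with a given variance $\sigma_0^2$ correspond one-to-one to sequences $\alpha_1,\alpha_2,\ldots$ in $(-1,1)$. The error of the best predictor of order $j$ is $\phi_j(B)Y_t$, where $B$ is the lag operator, $\phi_0=1$, and

$$\phi_j=(1-\alpha_j\beta_j)\phi_{j-1},\qquad \beta_j(z)=\frac{z^j\phi_{j-1}(1/z)}{\phi_{j-1}(z)},\qquad \sigma_j^2=(1-\alpha_j^2)\sigma_{j-1}^2.\tag{2}$$

The polynomial $\phi_j$ has no zeros in the closed unit disc. The function $\beta_j$ is analytic there, vanishes at 0, and has modulus one on the circle. The covariances up to lag $j$ coincide with those of the autoregression whose spectral density is $\sigma_j^2/|\phi_j|^2$.

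## 3 Forecasters of Growing Order

### 3.1 Least Squares with a Growing Order

In this subsection and the next, the data are an arbitrary real sequence. Define

$$L_j(t)=\min_{\theta\in\mathbb R^j}\sum_{s=j+1}^t(y_s-\theta\cdot x_s^j)^2,\qquad D_j(t)=\det\sum_{s=j+1}^tx_s^j(x_s^j)^{\top},$$

with $D_0=1$, and let $W_n=\sum_{t\le n}y_t^2$. The minimum is unconstrained, and the data are not padded with zeros. Both $L_j(t)$ and $D_j(t)$ are non-decreasing in $t$, and $L_j(t)$ is non-increasing in $j$. Hadamard's inequality gives $D_j(t)\le W_n^j$ for $t\le n$.

Appending a column to a matrix multiplies its Gram determinant by the squared distance of that column from the span of the others. Since $x_{s+1}^{j+1}=(y_s,x_s^j)$,

$$D_{j+1}(t+1)=L_j(t)D_j(t).\tag{3}$$

Iterating, for $t\ge k$,

$$D_k(t)=\prod_{i=1}^kL_{k-i}(t-i)\ge L_k(t-k)^k.\tag{4}$$

So a poor fit at low orders certifies a large determinant at the next order, even if some eigenvalues are tiny.

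Fix a maximal order $k\ge2$. The **growing-order predictor** starts with order $j_1=0$. At time $t$ it forecasts $p_t=\hat\theta\cdot x_t^{j_t}$, where $\hat\theta$ attains $L_{j_t}(t-1)$. If $D_{j_t}(t-1)=0$, it forecasts 0 instead. After seeing $y_t$, it makes a *promotion*, $j_{t+1}=j_t+1$, if $j_t<k$ and $L_{j_t}(t)\ge1/k$. Otherwise $j_{t+1}=j_t$.

**Lemma 1.** *For every sequence, every $n$ and every $K\ge1$,*

$$\sum_{t=1}^n\min\{(y_t-p_t)^2,K\}\le L_k(n)+CKk\left(\lambda_k+\ln(1+W_n/k)\right).$$

**Proof.** Write $\ell_t$ for the summand and $V=1+W_n/k$. Put $\Psi_t=k^{j_t}D_{j_t}(t)$. Then $\Psi_1=1$, and $\Psi_t$ never decreases: at a promotion, Eq. 3 multiplies it by $kL_{j_t}(t)\ge1$. Also $\Psi_n\le(k^2V)^k$.

Set aside round 1 and the rounds immediately before or after a promotion. They cost at most $(2k+1)K$. In each remaining round, $D_{j_t}(t-1)>0$, and we define

$$c_t=\frac{D_{j_t}(t-1)}{D_{j_t}(t)}=\frac{\Psi_{t-1}}{\Psi_t}\in(0,1],\qquad \Delta_t=L_{j_t}(t)-L_{j_t}(t-1).$$

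The update formula of recursive least squares says that $\Delta_t=c_t(y_t-p_t)^2$. Splitting on whether $c_t\ge1/\Lambda$ gives, for any $\Lambda>1$,

$$\ell_t\le\Lambda\Delta_t+K\frac{\ln(1/c_t)}{\ln\Lambda}.\tag{5}$$

Writing $\ell_t=c_t\ell_t+(1-c_t)\ell_t$ gives

$$\ell_t\le\Delta_t+K\ln(1/c_t).\tag{6}$$

First take the rounds with $L_{j_t}(t)<1/k$. At each order their increments $\Delta_t$ sum to less than $1/k$. By Eq. 5 with $\Lambda=k$, these rounds cost at most

$$k+1+K\frac{\ln\Psi_n}{\ln k}\le k+1+Kk\left(2+\frac{\ln V}{\ln2}\right).$$

All other remaining rounds have $j_t=k$ and $L_k(t)\ge1/k$. For $a>0$, let $t_a$ be the first time that $L_k(t)\ge a$. If $t_a+k\le n$, Eq. 4 shows that

$$\sum_{t=t_a+k+1}^{n}\ln\frac{D_k(t)}{D_k(t-1)}\le k\ln\frac{W_n}{a}.\tag{7}$$

For $i\geq0$, let $\Lambda_i=2^{2^i}$, and let stage $i$ consist of those rounds with $k/\Lambda_i^2\le L_k(t)<k/\Lambda_i$. Take $a=k/\Lambda_i^2$. The rounds of this stage up to $t_a+k$ cost at most $(k+1)K$. By Eqs. 5 and 7, the rest cost at most

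$$k+Kk\left(2+\frac{\ln V}{\ln\Lambda_i}\right).$$

A stage is empty unless $\Lambda_i<k^2$, so there are at most $C\lambda_k$ stages. Moreover $\sum_i1/\ln\Lambda_i=2/\ln2$.

The only rounds left have $L_k(t)\ge k/2$. By Eqs. 6 and 7 with $a=k/2$, they cost at most $(k+1)K+L_k(n)+Kk\ln(2V)$. Adding the contributions proves the lemma. $\Box$

### 3.2 Averaging over Orders

We use one expert for each pair $k,b\in\{2,4,8,\ldots\}$, with prior weight $1/(kb)$. Expert $(k,b)$ forecasts 0 while $t\le k$. Afterwards it forecasts $[p_t]_b$, where $p_t$ comes from the growing-order predictor with maximal order $k$, run from time 1.

Let $M_t=\max\{1,|y_1|,\ldots,|y_t|\}$. Following the adaptive clipping of [8], clip the outcome and all expert forecasts at $M_{t-1}$, and run exponential weights with $b_t=M_{t-1}$. Call the result the **growing-order forecaster**.

Up to time $t$, all experts with $k\ge t$ have behaved identically. For each $k$, so have all experts with $b\ge M_{t-1}$. Each round therefore takes a number of arithmetic operations polynomial in $t$ and $\ln M_t$.

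**Theorem 1.** *For every real sequence, all integers $n,k\ge1$ and every real $b\ge1$, the growing-order forecaster satisfies*

$$\sum_{t=1}^n(y_t-g_t)^2\le L_k(n)+Cb^2k\left(\lambda_k+\ln\left(1+\frac{W_n}k\right)\right)+4\sum_{t=1}^ny_t^2\mathbf 1_{\{|y_t|>b\}}+CM_n^2\ln(2kb).$$

*Comment:* For data in $[-1,1]$, the regret against all of $\mathbb R^k$ is $O(k\ln(n/k)+k\lambda_k)$, simultaneously for all $k\le n$.

**Proof.** Rounding $k$ and $b$ up to the grid changes only the constants. For any $y$ and $p$,

$$(y-[p]_b)^2\le([y]_b-[p]_b)^2+4y^2\mathbf 1_{\{|y|>b\}}.\tag{8}$$

The first term on the right is at most $\min\{(y-p)^2,4b^2\}$. In the first $k$ rounds, these first terms total at most $b^2k$. Lemma 1 with $K=4b^2$ therefore bounds the loss of expert $(k,b)$ by the first three terms of the theorem.

Clipping both outcome and forecast at $M_{t-1}$ can only reduce this loss. By Eq. 1, the forecaster's loss on the clipped outcomes is larger by at most $8M_n^2\ln(kb)$. Restoring the true outcome adds at most $4M_n(M_t-M_{t-1})$ in round $t$, hence at most $4M_n^2$ in all. $\Box$

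### 3.3 Risk Bounds

**Corollary 1.** *For every process in $\mathcal S$ and all $1\le k\le n$, with $u=\ln(en/k)$,*

$$R_n\le\sigma_k^2-\sigma_n^2+C\frac knu^2(u+\lambda_n)+C\frac{\ln^3(2n)}n.\tag{9}$$

**Proof.** Take expectations in Theorem 1 with $b=u$. We have $EL_k(n)\le n\sigma_k^2$, and $E\ln(1+W_n/k)\le u$ by Jensen's inequality. The tail condition gives $EM_n^2\le C\ln^2(2n)$ and

$$EY_t^2\mathbf 1_{\{|Y_t|>u\}}\le3(u^2+2u+2)e^{-u}\le Cu^2k/n.$$

Finally, $\sigma_{t-1}^2\ge\sigma_n^2$ for $t\le n$. $\Box$

**Theorem 2.** *For every process in $\mathcal S$ and every $N$, the growing-order forecaster satisfies*

$$\sum_{n=1}^N\frac{R_n^+}n\le\lambda_N+5\ln\lambda_N+C,\qquad\sum_{n=1}^\infty\frac{R_n^+}{n\lambda_n}\le C.$$

**Proof.** Let $h_n=\lambda_n^5\ln(n+16)$, and take $k=\lceil n/h_n\rceil$ in Eq. 9. Then $u\le C\lambda_n$ and $k/n\le C/h_n$. Put $d_j=\sigma_{j-1}^2-\sigma_j^2$, so that $d_j\ge0$ and $\sum_jd_j\le1$. We obtain

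$$R_n^+\le\sum_jd_j\mathbf 1_{\{j\le n<jh_n\}}+\frac{C}{\lambda_n^2\ln(n+16)}.$$

The last term, divided by $n$, is summable.

In the first sum of the theorem, the coefficient of $d_j$ is at most

$$\sum_{j\le n<jh_N}\frac1n\le1+\ln h_N=1+\lambda_N+5\ln\lambda_N.$$

For the second sum, note that $h_n\le C\sqrt n$. Thus $n<jh_n$ implies $n\le Cj^2$, and hence $\ln h_n\le C\lambda_j$. The coefficient of $d_j$ is at most $(1+C\lambda_j)/\lambda_j\le C$. $\Box$

*Remark 1:* Since $\sum_{n\ge t}1/(n^2\lambda_n)\ge1/(4t\lambda_{2t})$, every process in $\mathcal G$ has $\sum_t(g_t-m_t)^2/(t\lambda_t)<\infty$ almost surely. The expectation of this series is bounded by an absolute constant.

*Remark 2:* The proofs bound the average loss minus $\sigma_n^2$, which gives a statement about arbitrary data. Wrap any finite record with values in $[-1,1]$ into a circle, and start at a uniformly random position. The resulting process lies in $\mathcal S$, and $\sigma_n^2$ is the error of the best order-$n$ filter fitted in hindsight to the whole circle. For most $n$ on the logarithmic scale, a forecaster started afresh on a random window of length $n$ does nearly as well as that filter.

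### 3.4 One Prior for All Stationary Processes

The term $\lambda_n$ in Eq. 9 is harmless in Theorem 2. It does matter if we fix the accuracy and let the horizon be infinite. We now remove it, giving up the guarantee of polynomial time.

For $\theta\in\mathbb R^k$, let $q_\theta(z)=1-\sum_j\theta_jz^j$, and let $\mathfrak M(\theta)=\exp\int\ln|q_\theta|$ be its Mahler measure. Chern and Vaaler [4] proved that, for $s>k$ and $J=\lfloor(k-1)/2\rfloor$,

$$\int_{\mathbb R^k}\mathfrak M(\theta)^{-s}d\theta=2^k\prod_{j=1}^J\left(\frac{2j}{2j+1}\right)^{k-2j}\prod_{j=0}^J\frac s{s-k+2j}.$$

At $s=2k$ the last product is at most $2^k$. The logarithm of the first product is at most $-\sum_{j=1}^J(k-2j)/(2j+1)\le-\frac k2\ln k+Ck$. The integral is therefore at most $(C/k)^{k/2}$. Let $\mu_k$ be the probability measure with density proportional to $\mathfrak M^{-2k}$.

**Lemma 2.** *For every process in $\mathcal S$ and every $0<\delta\le1$,*

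$$\mu_k\{\theta:Q(\theta)\le\sigma_k^2+2\delta\}\ge(\delta/C)^{k/2}.$$

**Proof.** Adding white noise of variance $\rho$ changes $Q$ into $Q_\rho(\theta)=Q(\theta)+\rho(1+\|\theta\|^2)$. The minimum of $Q_\rho$ is continuous in $\rho>0$, tends to $\sigma_k^2$ as $\rho\to0$, and is at least $\sigma_k^2+\rho$. So some $\rho\in(0,\delta]$ makes it equal to $v=\sigma_k^2+\delta$.

The noisy process is non-singular. With $\phi_k$ its prediction polynomial, we have $\int\ln|\phi_k|=0$, and Jensen's inequality gives

$$Q_\rho(\theta)=v\int\frac{|q_\theta|^2}{|\phi_k|^2}\ge v\,\mathfrak M(\theta)^2.$$

On the ellipsoid $\{Q_\rho\le v+\delta\}$, therefore, $\mathfrak M^{-2k}\ge2^{-k}$ and $Q\le\sigma_k^2+2\delta$.

The covariance matrix defining this ellipsoid has determinant at most $2^k$, by Hadamard's inequality. The unit ball contains a cube of side $2/\sqrt k$. The ellipsoid thus has volume at least $(2\delta/k)^{k/2}$. Dividing by the normalizing constant finishes the proof. $\Box$

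**Theorem 3.** *There is a forecaster such that, as $\epsilon\to0$, uniformly over $\mathcal S$,*

$$\sum_{n:R_n>\epsilon}\frac1n\le(1+o(1))\frac{\ln(1/\epsilon)}\epsilon.$$

**Proof.** Use the construction of §3.2 with different experts. After its first $k$ rounds, expert $(k,b)$ now runs exponential weights with prior $\mu_k$ on the forecasts $[\theta\cdot x_t^k]_b$ and outcomes $[y_t]_b$. Apply Eq. 1 to the non-random set in Lemma 2, and then apply Eq. 8. The expected loss of this expert is at most

$$n(\sigma_k^2+2\delta)+b^2k+4b^2k\ln(C/\delta)+4\sum_{t\le n}EY_t^2\mathbf 1_{\{|Y_t|>b\}}.$$

Take $\delta=k/n$ and argue as in Theorem 1 and Corollary 1. This gives Eq. 9 with $\lambda_n$ deleted.

Now set $h=\epsilon^{-1}\ln^4(1/\epsilon)$ and $k_n=\lceil n/h\rceil$. For $n\ge h^2$,

$$R_n\le\sigma_{k_n}^2-\sigma_n^2+C(\ln h)^3/h=\sigma_{k_n}^2-\sigma_n^2+o(\epsilon).$$

As in Theorem 2, $\sum_n(\sigma_{k_n}^2-\sigma_n^2)/n\le1+\ln h$. The sum in the theorem is thus at most $1+2\ln h+(1+\ln h)/(\epsilon-o(\epsilon))$. $\Box$

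## 4 Matching Lower Bounds

### 4.1 Random Partial Autocorrelations

Fix numbers $\tau_j\in[0,1)$, and let $\xi_1,\xi_2,\ldots$ be independent fair signs. Let $P_\xi$ be the centered Gaussian process with variance one and partial autocorrelations $\alpha_j=\tau_j\xi_j$. By Eq. 2, the variances $\sigma_j^2$ do not depend on the signs.

The next lemma says that a forecaster forgoes nearly all the benefit of the lags with $n\tau_j^2\ll1$. It does not require the process to be close to white noise, which is essential for the sharp constant.

**Lemma 3.** *Let $0<\kappa<1/6$, $1\le m\le n$ and $0<s\le\kappa^2/64$. Suppose that $n\tau_j^2\le\kappa$ for $m\le j\le n$, and that $\sum_{j=m}^n\tau_j^2\le s$. Then the excess risk of any given forecaster under $P_\xi$ satisfies*

$$R_n\ge(1-6\kappa)\,\sigma_n^2\sum_{j=m}^n\left(1-\frac jn\right)\tau_j^2-\frac{2\ln n}n,$$

*except for a set of $\xi$ of probability at most $1/n+\exp(-\kappa^4/(256s))$.*

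**Proof.** We may assume that $R_n$ is finite and that the sum in the conclusion is positive.

Let $P_g$ be the law under which $Y_t$, given its past, is $N(g_t,\sigma_{t-1}^2)$. It does not depend on $\xi$. On the first $n$ observations, the chain rule gives

$$\mathrm{KL}(P_\xi\|P_g)=\sum_{t=1}^n\frac{E(g_t-m_t)^2}{2\sigma_{t-1}^2}\le\frac{nR_n}{2\sigma_n^2}.\tag{10}$$

We bound this divergence from below by a test function.

*The test function.* For $m\le j<n$, form the normalized forward and backward residuals, and their inner product:

$$F_t=\frac{\phi_{j-1}(B)Y_t}{\sigma_{j-1}},\qquad G_t=\frac{B^j\phi_{j-1}(B^{-1})Y_t}{\sigma_{j-1}},\qquad T_j=\sum_{t=j+1}^nF_tG_t.$$

The statistic $T_j$ is a function of $Y_1,\ldots,Y_n$ and $\xi_1,\ldots,\xi_{j-1}$ only. By the definition of partial autocorrelation, its mean under $P_\xi$ is $(n-j)\alpha_j$. Put

$$U=\sum_{j=m}^{n-1}\left(\xi_j\tau_jT_j-\tfrac12\tau_j^2T_j^2\right).$$

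Hold the data fixed and average $e^U$ over the signs, last sign first. Since $\cosh x\le e^{x^2/2}$, the result is at most 1. By Tonelli's theorem and Markov's inequality, $E_{P_g}e^U\le n$ outside a set of $\xi$ of probability at most $1/n$. For the remaining $\xi$, the variational inequality for relative entropy gives

$$\mathrm{KL}(P_\xi\|P_g)\ge E_{P_\xi}U-\ln n.\tag{11}$$

*The variance of $T_j$.* We may compute under the spectral density $\sigma_n^2/|\phi_n|^2$, which gives the data the same law as $P_\xi$. Then $G=\beta_j(B)F$, and both $F$ and $G$ have spectral density

$$w_j=\frac{\sigma_n^2|\phi_{j-1}|^2}{\sigma_{j-1}^2|\phi_n|^2}=\prod_{i=j}^n\frac{1-\alpha_i^2}{|1-\alpha_i\beta_i|^2}.$$

Here $\int w_j=1$. Let $\delta_j^2=\int(w_j-1)^2$.

The common autocovariances $\rho(h)$ of $F$ and $G$ are the Fourier coefficients of $w_j$. The cross-covariances $c(h)=EF_tG_{t+h}$ are those of $\beta_jw_j$. Each sequence has squared norm $1+\delta_j^2$. The coefficients of $\beta_j$ vanish for $h\le0$, so writing $\beta_jw_j=\beta_j+\beta_j(w_j-1)$ shows that $\sum_{h\le0}c(h)^2\le\delta_j^2$. Isserlis's formula and Cauchy–Schwarz now give

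$$\operatorname{Var}T_j\le(n-j)\sum_h\left(\rho(h)^2+|c(h)c(-h)|\right)\le(n-j)(1+2\delta_j+3\delta_j^2).$$

Together with $n\tau_j^2\le\kappa$, this yields

$$E_{P_\xi}U\ge\frac12\sum_{j=m}^{n-1}(n-j)\tau_j^2\left(1-\kappa-2\delta_j-3\delta_j^2\right).\tag{12}$$

*The size of $\delta_j$.* For $m\le i\le n$ we have $\tau_i\le1/2$. The logarithm of the $i$th factor of $w_j$ is therefore at most $2\alpha_i\operatorname{Re}\beta_i+2\tau_i^2$. Since $\beta_i$ depends only on earlier signs, at each point of the circle and for each $q\ge1$,

$$E_\xi w_j^q\le\exp\left((2q^2+2q)s\right)\le e^{4q^2s},\tag{13}$$

where $E_\xi$ averages over the signs.

Let $Z$ be the average of $1+\delta_j^2=\int w_j^2$, with weights proportional to $(n-j)\tau_j^2$. By Jensen's inequality and Eq. 13, $E_\xi Z^p\le e^{16p^2s}$ for $p\ge1$. Take $p=\kappa^2/(64s)$, and use $\ln(1+\kappa^2)\ge\kappa^2/2$. Markov's inequality then shows that $Z>1+\kappa^2$ with probability at most $\exp(-\kappa^4/(256s))$.

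When $Z\le1+\kappa^2$, the weighted average of $2\delta_j+3\delta_j^2$ is at most $5\kappa$. Combining Eqs. 10–12 proves the lemma. $\Box$

*Remark 3:* Take $\kappa=1/12$, $s=\kappa^2/64$, $m=1$, and $\tau_j^2=s/n$ for $j\le n$, with $\tau_j=0$ afterwards. The lemma shows that $\inf_g\sup_{\mathcal G}R_n$ stays bounded away from zero as $n\to\infty$. A uniform rate must therefore involve a range of sample sizes.

### 4.2 The Slowest Learning Curves

**Theorem 4.** *For every forecaster and all large $N$, some autoregression of order $N$ in $\mathcal G$ has*

$$R_n\ge(1-o(1))\frac{\ln\ln N}{\ln N}\qquad\text{for all }\ln^2N\le n\le N,$$

*where the $o(1)$ depends only on $N$.*

**Proof.** Fix $\kappa\in(0,1/6)$, on which the implied constants may depend. Let $H_j=\sum_{i\le j}1/i$ and $v=(1-\kappa)/H_N$. Choose the $\tau_j$ so that $\sigma_j^2=1-vH_j$ for $j\le N$, and set $\tau_j=0$ for $j>N$. For $j\le N$,

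$$\tau_j^2=\frac v{j\sigma_{j-1}^2}\le\frac v{\kappa j}.$$

Given $n$ in the stated range, take $m=\lceil nv/\kappa^2\rceil$. Then $n\tau_j^2\le\kappa$ for $j\ge m$, and $\sum_{j=m}^n1/j=\ln\ln N+O(1)$. Lemma 3 applies with $s=O(\ln\ln N/\ln N)$. Since $\sigma_n^2/\sigma_{j-1}^2\ge1-s$ for $m\le j\le n$, its conclusion gives

$$R_n\ge(1-6\kappa)(1-s)\,v\,(\ln\ln N-O(1))-\frac{2\ln n}n\ge(1-7\kappa-o(1))\frac{\ln\ln N}{\ln N}.$$

Apply this at the points $n_i=\lceil(1+\kappa)^i\ln^2N\rceil\le N$, $i\ge0$. The failure probabilities sum to

$$O(\ln^{-2}N)+O(\ln N)\,e^{-\Omega(\ln N/\ln\ln N)}=o(1).$$

So one choice of signs works at every $n_i$. Because $nR_n$ is non-decreasing, the bound extends to intermediate $n$ at the cost of a factor $1+\kappa$. Since $\kappa$ was arbitrary, the theorem follows. $\Box$

**Theorem 5.** *Let $r_n>0$ be non-increasing, with $\sum_nr_n/(n\lambda_n)<\infty$. For every forecaster, some process in $\mathcal G$ has $R_n\ge r_n$ for all large $n$.*

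**Proof.** We may replace $r_n$ by $\max\{r_n,n^{-1/2}\}$. Set $\tau_j^2=6r_j/(j\lambda_j)$ for $j\ge j_0$, and $\tau_j=0$ before that. Choose $j_0$ so that $\sum_j\tau_j^2\le1/4$. Then $\sigma_n^2\ge3/4$ for all $n$.

By monotonicity,

$$\frac{r_n}{\lambda_n}\sum_{\sqrt n<j\le n}\frac1j\le\sum_{j>\sqrt n}\frac{r_j}{j\lambda_j}\to0.$$

Hence $j\tau_j^2=o(1/\ln j)$. For large $n$, Lemma 3 therefore applies with $\kappa=1/12$, $m=\lceil n/\ln n\rceil$ and $s=\lambda_n/\ln n$. Its conclusion gives

$$R_n\ge\frac12\cdot\frac34\cdot\frac{6r_n}{\lambda_n}(\ln\ln n-O(1))-\frac{2\ln n}n\ge2r_n.$$

The failure probabilities are summable along $n=2^i$. For almost every $\xi$, the bound thus holds at all large powers of two. Monotonicity of $nR_n$ and of $r_n$ then gives $R_n\ge r_n$ for all large $n$.

It remains to check ergodicity. The calculation behind Eq. 13, with $j=1$, $q=2$ and $s=1/4$, gives $E_\xi\int(\sigma_n^2/|\phi_n|^2)^2\le e^4$ for all $n$. By Parseval's identity and monotone convergence, the covariances of $P_\xi$ are square-summable for almost every $\xi$. A stationary Gaussian process whose covariances tend to zero is ergodic. $\Box$

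**Corollary 2.** *Let $\mathcal P$ be either $\mathcal G$ or $\mathcal S$. As $\epsilon\to0$ and $N\to\infty$,*

$$\inf_g\sup_{\mathcal P}\sum_{n:R_n>\epsilon}\frac1n\sim\frac{\ln(1/\epsilon)}\epsilon,\qquad\inf_g\sup_{\mathcal P}\frac1{\ln N}\sum_{n\le N}\frac{R_n^+}n\sim\frac{\ln\ln N}{\ln N}.$$

*For a positive non-increasing sequence $r_n$, the following are equivalent:*

1. *Every forecaster has $R_n\ge r_n$ for all large $n$ on some process in $\mathcal P$.*
2. *$\sum_nr_n/(n\lambda_n)<\infty$.*

**Proof.** The two upper bounds are Theorems 3 and 2. The sum of $1/n$ over $\ln^2N\le n\le N$ is asymptotic to $\ln N$, so Theorem 4 gives the second lower bound. For the first, fix $c<1$ and choose $N$ with $\ln N\sim c\,\epsilon^{-1}\ln(1/\epsilon)$. Then $\ln\ln N/\ln N\sim\epsilon/c$, and Theorem 4 gives $R_n>\epsilon$ throughout its range. Let $c\to1$.

The equivalence follows from Theorem 5 and the second bound of Theorem 2. $\Box$

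## 5 Example: A Spectral Gap

A simple process shows why the norm of the coefficients had to be eliminated. Take an even $k\ge6$, and put $a=2/\sqrt k$. Consider the Gaussian process whose spectral density is zero for $|\omega|<\pi a$ and $1/(1-a)$ elsewhere. Its variance is one.

This process is very predictable at order $k$. Let $P$ be the monic Chebyshev polynomial of degree $k/2$ for the interval $[-2,2\cos\pi a]$. Then $z^{k/2}P(z+1/z)$ has constant term 1, and its modulus on the support of the spectrum is at most $2\cos^k(\pi a/2)$. Hence

$$\sigma_k^2\le4\cos^{2k}(\pi a/2)\le4e^{-\pi^2}<0.001.$$

Every good filter, however, is huge. Applying Jensen's inequality separately on the gap and on its complement,

$$0\le\int\ln|q_\theta|^2\le(1-a)\ln Q(\theta)+a\ln\frac{1+\|\theta\|^2}a.$$

So even $Q(\theta)\le1/2$ requires $1+\|\theta\|^2\ge2^{\sqrt k/2}/\sqrt k$.

The standard guarantee for online ridge regression with penalty $\rho$ has the form $\rho\|\theta\|^2+k\ln(1+n/\rho)$, even for data bounded by one [1, 25, 27]. For such $\theta$ this is $\Omega(k^{3/2})$, whatever the penalty, so it says nothing until $n$ is of order $k^{3/2}$. By Corollary 1, the growing-order forecaster reaches expected average loss $0.01$ after $O(k\lambda_k^2)$ observations. The forecaster of Theorem 3 does so after $O(k)$.

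## 6 Discussion

### 6.1 Related Work

The closest work is that of Györfi and Lugosi [11], continued in [2]. They mix linear predictors of all orders and prove consistency of the average loss for every stationary ergodic Gaussian process. Corollary 2 supplies the rate for that class; as far as we know, neither such a rate nor its formulation in logarithmic time has appeared before. Györfi and Sancetta [13] study the same target $m_t$ and ask about almost sure convergence of the individual errors, a different question which we do not treat.

Rates for long autoregressions [10, 14] assume summable or decaying coefficients. Regret bounds against the Kalman filter [9, 26] have constants depending on the system, whereas ours hold for every stationary scalar output of unit variance, in any state dimension. Shields [22] showed that universal redundancy rates do not exist for ergodic sources. Yakowitz et al. [28], citing this, ask for universal forecasters which speed up automatically on well-behaved processes. Corollary 1 gives a guarantee of that kind for linear prediction.

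Weighting over model orders is due to Singer and Feder [24]. The bounds of [1, 25, 27] depend on the norm of the comparator. Gaillard et al. [7] study regret against all of $\mathbb R^k$ for general regressors, where their sequential bounds depend on the conditioning of the data. Eq. 3 is an order recursion of the kind underlying least-squares lattice filters [16], and bounding leverages by a log-determinant is classical [15]. What Lemma 1 adds is the promotion rule and the staged analysis, which keep the determinant large without a penalty. McDonald, Shalizi and Schervish [17] observed that stationarity by itself limits the complexity of autoregressive models, and derived bounds under mixing. Lemma 2 develops that theme through volume, using [4].

The idea that a bounded monotone quantity cannot drop at every scale is used in selective prediction [6, 19], where a rate of $\ln\ln n/\ln n$ also appears, and in prediction with short memory [21]. In selective prediction the learner chooses a window over which to commit, and [21] assumes bounded mutual information between past and future. Lemma 3 follows the pattern of redundancy bounds which hold for most sources [18, 20]. Moment estimates like Eq. 13 are familiar from the study of random Verblunsky coefficients [23, Ch. 12].

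### 6.2 Conclusion

We have found the minimax cost of not knowing the covariances of a stationary process, including its leading constant, and have characterized the learning curves which can be forced. Some technical questions remain. We do not know whether Theorem 3 can be attained in polynomial time, or whether the term $k\lambda_k$ in Theorem 1 is needed. Our least-squares fits assume exact arithmetic, and the arguments use the shift structure of a scalar series.

The broader point is that stationarity has quantitative content of its own. It cannot promise that a given sample size will be enough. It does limit how many times the sample can double while the learner remains more than $\epsilon$ behind the oracle, and that number is of order $\epsilon^{-1}\ln(1/\epsilon)$.
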